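# A Sparse Quasi-Newton Method Based on Automatic Differentiation for Uniformly Convex Problems: Global Convergence with Safeguarded Steps and a Sharp Smoothness Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cao and An proved that their matrix completion quasi-Newton method converges superlinearly when the Hessian is Lipschitz continuous and both the initial point and the initial matrix are accurate. We improve this theorem for uniformly convex functions without changing the update or the search direction. With a safeguarded Wolfe rule, which takes finitely many zero steps, and a Lipschitz Hessian, the method converges Q-superlinearly from every initial point and every positive definite initial matrix. This holds in every dimension, for every sparsity pattern and for the whole Broyden convex family. If the Broyden parameter stays away from both endpoints, a continuous Hessian suffices for global R-superlinear convergence under the same rule. We also determine the smoothness that the local theorem needs. For a non-diagonal pattern, a modulus of continuity $\omega$ of the Hessian guarantees local Q-superlinear convergence if and only if $\omega(u)^2/(u\ln(1/\omega(u)))$ is integrable at zero.

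**Keywords:** sparse quasi-Newton method; matrix completion; automatic differentiation; global convergence; superlinear convergence; modulus of continuity

**MSC:** 65K05; 90C06; 90C53

## 1. Introduction

Consider the problem

$$\min f(x),\quad x\in R^n, \tag{1}$$

where $f$ is twice continuously differentiable and has a sparse Hessian. Let $F\subseteq\{1,\dots,n\}^2$ be a symmetric index set containing the diagonal, and let $\mathcal S_F$ be the space of symmetric matrices that vanish outside $F$. We suppose that $\nabla^2f(x)\in\mathcal S_F$. A quasi-Newton iteration for (1) has the form

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad d_k=-H_kg_k,\qquad g_k=\nabla f(x_k),$$

where $H_k\succ0$ approximates the inverse Hessian.

Dense updates have a well-developed theory. Dennis and Moré [1] characterized superlinear convergence. Byrd, Nocedal and Yuan [2] proved global convergence on convex problems for the Broyden convex family away from the DFP update, and Byrd and Nocedal [3] introduced the trace and determinant potential that is now standard. Explicit local rates are given in [4,5]. Recently, Liu et al. [6] showed that DFP with Wolfe steps can fail even when the Hessian is Hölder continuous and uniformly close to the identity. N. T. An [7] proved local Q-superlinear convergence of a dense BFGS method, combined with difference-of-convex steps, under the square-Dini condition $\int_0\omega(u)^2\,du/u<\infty$ on the modulus of continuity of the Hessian.

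Early sparse updates imposed the secant equation and the sparsity pattern together [8,9]. Yamashita [10] proposed instead to keep the entries in $F$ of an ordinary update and to complete them with maximum determinant. He proved local superlinear convergence of this matrix completion quasi-Newton (MCQN) method with the DFP formula. Dai and Yamashita extended the local result to the convex family [11] and proved global convergence in dimension two [12]. The dense global proofs do not carry over, because they bound the trace of $H_k^{-1}$, which the completion does not preserve.

Cao and An [13] replaced the gradient difference in MCQN by a Hessian–vector product computed by automatic differentiation. Their main result [13, Theorem 2] gives Q-superlinear convergence when $x_0$ is close to the solution $x^*$ and $H_0$ is close to $\nabla^2f(x^*)^{-1}$. Its proof also uses Lipschitz continuity of the Hessian [13, Equation (32)].

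We weaken all three hypotheses. A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(0+)=0$ and $\omega(u)/u$ is nonincreasing. The relevant condition is

$$\int_0^{u_0}\frac{\omega(u)^2}{u\,\ln(1/\omega(u))}\,du<\infty\quad\text{for small }u_0>0. \tag{2}$$

It is strictly weaker than the square-Dini condition. For example, a modulus equal to $(\ln\frac1u)^{-1/2}(\ln\ln\frac1u)^{-p}$ near zero satisfies (2) exactly when $p>0$, and is square-Dini exactly when $p>1/2$. For uniformly convex $f$ and Broyden parameters $\phi_k\in[0,1]$, our results are the following.

1. If $\phi_k$ stays away from $0$ and $1$, Wolfe steps give R-superlinear convergence from every $H_0\succ0$, in a neighborhood of $x^*$ that does not depend on $H_0$. The Hessian need only be continuous (Theorem 1).
2. With a safeguard on the step length, the method converges from every $x_0$ and every $H_0\succ0$. If the Hessian is Lipschitz continuous, the convergence is Q-superlinear for all $\phi_k\in[0,1]$. If $\phi_k$ stays away from $0$ and $1$, it is R-superlinear for a continuous Hessian and Q-superlinear under (2) (Theorem 2).
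3. The local theorem of [13] holds under (2) for every $H_0\succ0$, with a radius that depends on $H_0$ (Theorem 3). For a non-diagonal pattern, it fails for every modulus that violates (2), even when $H_0$ is exact (Theorem 4).

We know of no earlier global superlinear convergence theorem for the unmodified completion update on general uniformly convex functions in arbitrary dimension. The proofs use the potential of [3], applied to $H_k$ as in [10,11,13]. The main new ingredient is a recursion for a weighted gradient norm (Lemma 4), which remains valid however ill conditioned $H_k$ is.

Section 2 studies one rank-two update. Section 3 states the algorithm and derives a Lyapunov function. Section 4 proves the convergence theorems, Section 5 shows that (2) is necessary, and Section 6 concludes.

## 2. The Symmetric Rank-Two Update

Norms are Euclidean or spectral. Let $H\succ0$, $B=H^{-1}$, $\phi\in[0,1]$, and let $d,w\in R^n$ satisfy $\sigma=d^Tw>0$. The Broyden update is

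$$H^+=H-\frac{Hww^TH}{w^THw}+\frac{dd^T}{\sigma}+\phi\,vv^T,\qquad v=\sqrt{w^THw}\left(\frac d\sigma-\frac{Hw}{w^THw}\right). \tag{3}$$

The values $\phi=0$ and $\phi=1$ give DFP and BFGS. The matrix $H^+$ is positive definite and satisfies $H^+w=d$. It does not change when $d$ and $w$ are multiplied by the same nonzero number. Put

$$\beta=\frac{d^TBd}{\sigma},\qquad\gamma=\frac{w^THw}{\sigma},\qquad t=\beta\gamma-1\ge0,\qquad r=\frac{Hw}{\gamma}-d.$$

We use the standard determinant formula (see [2] and [13, Equation (24)])

$$\det H^+=\frac{1+\phi t}{\gamma}\,\det H. \tag{4}$$

**Lemma 1.** *We have $r^Tw=0$, $\gamma\,r^TBr/\sigma=t$, and*

$$H^+-H=\frac1\sigma\Big[(1-\gamma)dd^T-\gamma(dr^T+rd^T)-(1-\phi)\gamma\,rr^T\Big]. \tag{5}$$

*If $g=-Bd$ and $q=g^THg$, then $(g+\beta w)^TH(g+\beta w)=qt$, and for every real $\alpha$,*

$$(g+\alpha w)^TH^+(g+\alpha w)\le q\left[t+\frac{(\alpha-\beta)^2}{\beta}\right]. \tag{6}$$

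**Proof.** Direct calculation gives $r^Tw=0$ and $r^TBr=\sigma(\beta-1/\gamma)$. Substituting $Hw=\gamma(d+r)$ and $v=-\sqrt{\gamma/\sigma}\,r$ into (3) gives (5).

Let $z=g+\beta w$. Then $q=\sigma\beta$, $d^Tz=0$, and $z^THz=\sigma\beta-2\sigma\beta+\sigma\beta^2\gamma=qt$. Since $d^Tz=0$, Equation (5) gives $z^TH^+z\le qt$. Since $H^+w=d$, the left side of (6) equals $z^TH^+z+(\alpha-\beta)^2\sigma$. □

Let $\ell(u)=u-1-\ln u$, and let $\psi(H)=\operatorname{tr}H-\ln\det H-n$, which is the sum of $\ell$ over the eigenvalues of $H$. For $u>0$,

$$u\le2(1+\ell(u)),\qquad|u-1|\le2\ell(u)+\sqrt{2\ell(u)},\qquad|\ln u|\le\ell(u)+\sqrt{2\ell(u)}. \tag{7}$$

The first inequality is $2\ln u\le u$. The other two follow from $\ell(u)\ge(u-1)^2/(2\max\{1,u\})$ and, for $u\ge1$, from $\ell(u)\ge(\ln u)^2/2$.

The next lemma shows that an error in $w$ increases $\psi$ only to second order.

**Lemma 2.** *Let $0<\kappa\le1/2$, and let $\|w-d\|\le\eta\|d\|$ with $\eta\le\sqrt\kappa/8$. Suppose that one of the following holds:*

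*(a) $\kappa\le\phi\le1-\kappa$;*

*(b) $K^{-1}I\preceq H\preceq KI$ for some $K\ge1$ with $4\kappa K^3\le1$.*

*Then*

$$\psi(H^+)\le\psi(H)-\kappa\big[\ell(\gamma)+\ln(1+t)\big]+\frac{5\eta^2}{\kappa}.$$

**Proof.** Normalize $\|d\|=1$, so that $|\sigma-1|\le\eta\le1/8$. Put $R=\gamma\|r\|^2/\sigma$ and $\ell=\ell(\gamma)$. By (4) and (5),

$$\psi(H)-\psi(H^+)=\ell+(\gamma-1)\Big(\frac1\sigma-1\Big)+\frac{2\gamma\,d^Tr}{\sigma}+(1-\phi)R+\ln(1+\phi t). \tag{8}$$

We first show that

$$(1-\phi)R+\ln(1+\phi t)\ge\kappa\big[R+\ln(1+t)\big]. \tag{9}$$

In case (a), this follows from $\ln(1+\phi t)\ge\phi\ln(1+t)$. In case (b), Lemma 1 gives $t/K\le R\le Kt$, and we have $1+t=\beta\gamma\le(9/7)^2K^2\le2K^2$. Because $\ln(1+\phi t)\ge\phi t/(1+t)$, the left side of (9) is at least $t/(2K^2)$. The right side is at most $2\kappa Kt$, so (9) holds.

Since $d^Tr=(d-w)^Tr$, we have $|d^Tr|\le\eta\|r\|$. Using (7), we obtain

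$$\frac{2\gamma|d^Tr|}{\sigma}\le2\eta\sqrt{\frac{\gamma R}{\sigma}}\le\kappa R+\frac{\eta^2\gamma}{\kappa\sigma}\le\kappa R+\frac{16\eta^2}{7\kappa}+\frac{\ell}{28},$$

$$|\gamma-1|\,\Big|\frac1\sigma-1\Big|\le\frac{8\eta}{7}\big(2\ell+\sqrt{2\ell}\big)\le\frac{3\ell}{7}+\frac{32\eta^2}{7}.$$

Insert these bounds and (9) into (8). The remaining coefficient of $\ell$ is $15/28\ge\kappa$, and the terms in $\eta^2$ add up to at most $5\eta^2/\kappa$. □

## 3. The Algorithm and Its Properties

For $X\succ0$, consider the positive definite matrices that agree with $X$ on $F$. By [14], exactly one of them has maximum determinant, and it is the only one whose inverse lies in $\mathcal S_F$. We denote it by $\mathcal C(X)$. For chordal $F$, it is computed from the entries in $F$ by the sparse clique factorization [10]. Our analysis does not use chordality.

**Algorithm 1** (the method of [13] with a step length)

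- **Step 0.** Choose $x_0\in R^n$ and $H_0\succ0$. Set $k=0$.
- **Step 1.** If $g_k=0$, stop. Otherwise put $d_k=-H_kg_k$.
- **Step 2.** Choose $\alpha_k\ge0$ and put $x_{k+1}=x_k+\alpha_kd_k$.
- **Step 3.** Compute $w_k=\nabla^2f(x_{k+1})d_k$. Let $H_k^{AD}$ be the update (3) of $H_k$ with $(d_k,w_k)$ and $\phi_k\in[0,1]$.
- **Step 4.** Put $H_{k+1}=\mathcal C(H_k^{AD})$, increase $k$ by one, and return to Step 1.

For $\alpha_k>0$, Step 3 gives the same matrix as the pair $(s_k,\nabla^2f(x_{k+1})s_k)$ used in [13]. Throughout, we consider runs that do not stop. We study three step rules.

**Rule (U).** Take $\alpha_k=1$, as in [13].

**Rule (W).** Fix $0<c_1<1/2$ and $c_1<c_2<1$. Take any $\alpha_k>0$ such that

$$f(x_{k+1})\le f(x_k)+c_1\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge c_2\,g_k^Td_k,$$

with $\alpha_k=1$ whenever this value qualifies.

**Rule (S).** Fix any $\Delta>0$. Let $k_1=0$, and let $k_{i+1}$ be the first index $k>k_i$ with $\|g_k\|\le\|g_{k_i}\|/2$. *Stage $i$* consists of the iterations $k_i\le k<k_{i+1}$. An iteration $k$ of stage $i$ is *free* if $\sum_{j=k_i}^{k-1}\|s_j\|<\Delta/i^2$. Use Rule (W) if the iteration is free or if

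$$\cos\angle(d_k,-g_k)\ge\tfrac12\cos\angle\big(d_k,\nabla^2f(x_k)d_k\big). \tag{10}$$

Otherwise take $\alpha_k=0$.

Rule (S) needs no problem constants, and it never resets, skips or damps an update. At a zero step, the product computed for (10) is the vector $w_k$ of Step 3. The rule is in the spirit of the watchdog technique [15] and of the inner iterations of truncated Newton methods [16].

We now fix notation. Let $\beta_k,\gamma_k,t_k$ be the quantities of Section 2 at iteration $k$, and put

$$q_k=g_k^TH_kg_k=\beta_k\,d_k^Tw_k,\qquad\delta_k=\ln\det H_{k+1}-\ln\det H_k^{AD}\ge0,$$

$$D_k=\ell(\gamma_k)+\ln(1+t_k)+\delta_k,\qquad E_k=D_k+\sqrt{2D_k}.$$

Since $\beta_k=(1+t_k)/\gamma_k$, (7) gives $|\ln\beta_k|\le E_k$. Given a positive definite reference matrix $G\in\mathcal S_F$, write

$$\bar d_k=G^{1/2}d_k,\quad\bar g_k=G^{-1/2}g_k,\quad\bar w_k=G^{-1/2}w_k,\quad\bar H_k=G^{1/2}H_kG^{1/2},$$

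$$\psi_G(H)=\psi(G^{1/2}HG^{1/2}),\qquad\psi_k=\psi_G(H_k),\qquad p_k=\frac{q_k}{\max\{\sqrt{q_k},\|\bar d_k\|\}}.$$

This scaling commutes with (3) and leaves $\beta_k,\gamma_k,q_k,D_k$ unchanged. By (7) and $\ell(u)\ge-1-\ln u$, the eigenvalues of $\bar H_k$ lie in $[e^{-1-\psi_k},e^{1+\psi_k}]$. Hence

$$p_k\le\|\bar g_k\|\le e^{1+\psi_k}p_k,\qquad\|\bar d_k\|\le e^{2+2\psi_k}p_k. \tag{11}$$

We use three terms for iteration $k$.

- It has *deviation at most $\eta$* if $(1-\eta)G\preceq\nabla^2f\preceq(1+\eta)G$ on the segment $[x_k,x_{k+1}]$.
- It is *$\kappa$-regular* if $\phi_k$ and $\bar H_k$ satisfy (a) or (b) of Lemma 2.
- It is *$a$-admissible*, where $0<a\le1$, if $a\min\{1,\beta_k\}\le\alpha_k\le(2-a)\max\{1,\beta_k\}$.

A unit step is $a$-admissible for every $a\in(0,1]$. Deviation at most $\eta$ implies

$$\|\bar w_k-\bar d_k\|\le\eta\|\bar d_k\|,\qquad\|\bar g_{k+1}-\bar g_k-\alpha_k\bar w_k\|\le2\eta\alpha_k\|\bar d_k\|. \tag{12}$$

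**Lemma 3.** *(i) We have $H_{k+1}\preceq e^{E_k}H_k^{AD}$.*

*(ii) If iteration $k$ is $\kappa$-regular and has deviation at most $\eta\le\sqrt\kappa/8$, then*

$$\psi_{k+1}\le\psi_k-\kappa D_k+5\eta^2/\kappa. \tag{13}$$

*(iii) If $A=\nabla^2f(x_{k+1})$ is positive definite and lies in $\mathcal S_F$, then $\psi_A(H_{k+1})\le\psi_A(H_k)$.*

**Proof.** As in [13, Proposition 1], $\operatorname{tr}(XH_{k+1})=\operatorname{tr}(XH_k^{AD})$ for every $X\in\mathcal S_F$, because the two matrices agree on $F$.

Take $X=H_{k+1}^{-1}$. The eigenvalues $\mu_j$ of $H_{k+1}^{-1}H_k^{AD}$ then have sum $n$, so $\sum_j\ell(\mu_j)=\delta_k$. By (7), $\mu_j\ge e^{-E_k}$, which proves (i).

Taking $X=G$ gives $\psi_{k+1}=\psi_G(H_k^{AD})-\delta_k$, so (ii) follows from Lemma 2. For (iii), take $G=A$, so that $\bar w_k=\bar d_k$, and apply Lemma 2(b) with $\eta=0$, a large $K$ and a small $\kappa$. □

**Lemma 4.** *If iteration $k$ is $a$-admissible and has deviation at most $\eta\le1/8$, then*

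$$p_{k+1}\le\frac{1-a+2E_k+4\eta}{1-\eta}\;e^{5E_k/2}\,p_k. \tag{14}$$

**Proof.** We drop the index $k$ and write $+$ for $k+1$. Let

$$\xi=\bar g_+-\bar g-\alpha\bar w,\qquad Y^2=(g+\alpha w)^TH_+(g+\alpha w),\quad Y\ge0.$$

The Cauchy–Schwarz inequality gives

$$q_+=g_+^TH_+(g+\alpha w)-\bar d_+^{\,T}\xi\le\sqrt{q_+}\,Y+\|\bar d_+\|\,\|\xi\|.$$

Therefore $p_+\le Y+\|\xi\|$.

Admissibility and $|\ln\beta|\le E$ give $ae^{-E}\le\alpha/\beta\le(2-a)e^E$. Using $e^{-E}\ge1-E$, we get $|\alpha/\beta-1|\le e^E(1-a+E)$. Also $\sqrt t\le\sqrt{e^D-1}\le Ee^{E/2}$. By Lemma 3(i) and (6),

$$Y\le e^{E/2}\sqrt q\,\big(\sqrt t+\sqrt\beta\,|\alpha/\beta-1|\big)\le e^{2E}(1-a+2E)\sqrt q.$$

By (12), $\|\bar d\|^2\le q/(\beta(1-\eta))$. Together with $\alpha/\sqrt\beta\le2e^{E/2}$, this yields

$$\|\xi\|\le\frac{4\eta\,e^{E/2}}{\sqrt{1-\eta}}\sqrt q,\qquad\sqrt q\le\frac{e^{E/2}}{\sqrt{1-\eta}}\,p.$$

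Combining these estimates proves (14). □

**Lemma 5.** *Let $a=\min\{c_1,(1-c_2)/2\}$. An iteration that uses Rule (W) and has deviation at most $\eta\le a/100$ is $a$-admissible.*

**Proof.** The two Wolfe conditions imply

$$\alpha_k(1-\eta)\|\bar d_k\|^2\le2(1-c_1)q_k,\qquad\alpha_k(1+\eta)\|\bar d_k\|^2\ge(1-c_2)q_k.$$

Moreover, $q_k/(\beta_k\|\bar d_k\|^2)\in[1-\eta,1+\eta]$ and $(1+\eta)/(1-\eta)\le1+a/2$. Hence $a\beta_k\le\alpha_k\le2(1-a)(1+a/2)\beta_k\le(2-a)\beta_k$. □

From now on, $a=1$ under Rule (U), and $a$ is as in Lemma 5 under the other two rules. Define

$$\eta_*=\frac{a\kappa}{50},\qquad\Lambda=\frac{55}{a\kappa},\qquad V_k=p_k\,e^{\Lambda\psi_k}.$$

Then $\eta_*\le\min\{a/100,\sqrt\kappa/8\}$, and (11) gives

$$\|\bar g_k\|\le eV_k,\qquad\|\bar d_k\|\le e^2V_k,\qquad V_k\le e^{\Lambda\psi_k}\|\bar g_k\|. \tag{15}$$

**Proposition 1.** *Let iteration $k$ be $\kappa$-regular and $a$-admissible, with deviation at most $\eta\le\eta_*$. Then*

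$$V_{k+1}\le e^{-a/2}V_k. \tag{16}$$

*If also $\alpha_k=1$ and $D_k\le1$, then, for an absolute constant $C_0$,*

$$V_{k+1}\le C_0\big(\sqrt{D_k}+\eta\big)V_k. \tag{17}$$

**Proof.** Taking logarithms in (14) and using $5\sqrt{2D_k}\le a/4+50D_k/a$, we get

$$\ln\frac{p_{k+1}}{p_k}\le-a+5E_k+6\eta\le-\frac{3a}4+\frac{55D_k}{a}+6\eta.$$

Adding $\Lambda$ times (13) cancels $D_k$:

$$\ln\frac{V_{k+1}}{V_k}\le-\frac{3a}{4}+6\eta+\frac{275\eta^2}{a\kappa^2}\le(-0.75+0.06+0.11)\,a\le-\frac a2.$$

For (17), apply (14) with $a=1$, and note that $\Lambda(\psi_{k+1}-\psi_k)\le0.11$. □

## 4. The Global and Superlinear Convergence

**Assumption 1.** *The function $f$ is twice continuously differentiable. There are constants $0<m\le M$ and an open convex set $\Omega$, containing a stationary point $x^*$, such that*

$$\nabla^2f(x)\in\mathcal S_F,\qquad mI\preceq\nabla^2f(x)\preceq MI\qquad(x\in\Omega).$$

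*Under Rules (W) and (S), $\Omega$ contains the level set $\mathcal L=\{x:f(x)\le f(x_0)\}$.*

**Assumption 2.** *As $x\to x^*$, we have $\|\nabla^2f(x)-\nabla^2f(x^*)\|=O(\omega(\|x-x^*\|))$ for a modulus $\omega$ that satisfies (2).*

On $\Omega$, the quantities $\|x-x^*\|^2$, $\|\nabla f(x)\|^2$ and $f(x)-f(x^*)$ agree up to constant factors. Under Rules (W) and (S), $\mathcal L$ is compact and convex and contains all iterates. The letter $C$ denotes constants that do not depend on the iteration or the stage. We prove Q-superlinear convergence in the stronger form

$$\sum_k\left(\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\right)^2<\infty. \tag{18}$$

Let $h(u)=u^2/\ln(1/u)$, which is increasing on $(0,1)$. For $C\ge1$ and small $u$, we have $h(Cu)\le2C^2h(u)$. Thus (2) is preserved when $\omega(u)$ is replaced by $C\omega(Cu)$.

The next lemma explains the logarithm in (2): the potential can grow only at iterations where $V_k$ falls sharply.

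**Lemma 6.** *Let Assumption 1 hold, let $\tilde\omega$ be a modulus satisfying (2), and let $0<D_*\le1$. Put*

$$\eta_k=\tilde\omega(V_k),\qquad\Gamma(V)=\tilde\omega(V)^2+\int_0^Vh(\tilde\omega(u))\frac{du}{u}.$$

*There is $\hat\eta\in(0,\eta_*]$, depending only on $a$, $\kappa$ and $D_*$, with the following property. Suppose that $\eta_l\le\hat\eta$, and that each iteration $l\le k<N$ stays in $\Omega$, is $\kappa$-regular and $a$-admissible, has deviation at most $\eta_k$, and has $\alpha_k=1$ whenever $D_k\le D_*$. Then*

$$V_N\le V_l,\qquad\psi_N\le\psi_l+40\,\Gamma(V_l)/\kappa. \tag{19}$$

*If these hypotheses hold for all $k\ge l$, then $x_k\to x^*$ and (18) holds.*

**Proof.** By induction with (16), $V_k$ and $\eta_k$ are nonincreasing. Call $k$ *active* if $D_k\le10\eta_k^2/\kappa^2$. If $\hat\eta$ is small enough, an active iteration has $D_k\le D_*$, so (17) gives $V_{k+1}\le\eta_k^{1/2}V_k$.

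Let $j<k$ be consecutive active indices, so that $V_k\le\eta_j^{1/2}V_j$. If $\eta_k\ge\eta_j^2$, then

$$\int_{V_k}^{V_j}h(\tilde\omega(u))\frac{du}u\ge\frac{h(\eta_k)}2\ln\frac1{\eta_j}\ge\frac{\eta_k^2}{4}.$$

Otherwise $\eta_k^2\le\eta_j^4\le\eta_j^2/2$. In both cases,

$$\eta_k^2\le\frac{\eta_j^2}2+4\int_{V_k}^{V_j}h(\tilde\omega(u))\frac{du}u.$$

The intervals of integration do not overlap, so summation gives $\sum_{\rm active}\eta_k^2\le8\Gamma(V_l)$.

By (13), an active iteration increases $\psi_k$ by at most $5\eta_k^2/\kappa$, and an inactive one decreases it by at least that amount. Hence

$$\psi_N+\frac5\kappa\sum_{\rm inactive}\eta_k^2\le\psi_l+\frac{40}{\kappa}\Gamma(V_l),$$

which proves (19).

If the hypotheses hold for all $k\ge l$, then $\psi_k$ is bounded and $\sum\eta_k^2<\infty$. By (13), $\sum D_k<\infty$. Thus (17) applies for all large $k$, and $\sum(V_{k+1}/V_k)^2<\infty$. By (15), $V_k$ and $\|x_k-x^*\|$ agree up to constant factors. □

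**Lemma 7.** *Let Assumption 1 hold, let $x_k\to x^*$, and take $G=\nabla^2f(x^*)$. Suppose that, for some $\kappa$, all sufficiently late iterations are $\kappa$-regular and use Rule (W). Then $\|x_k-x^*\|^{1/k}\to0$. Under Assumption 2, (18) holds as well.*

**Proof.** The deviations tend to zero. After discarding finitely many iterations, (13) and (16) therefore hold for all $k$.

If $D_k\le D_*\le1$, then $|\ln\beta_k|\le3\sqrt{D_*}$. Along these indices, $(1-o(1))\beta_k\|\bar d_k\|^2\le q_k\le\|\bar g_k\|\|\bar d_k\|$, so $d_k\to0$. Taylor's formula gives

$$f(x_k+d_k)-f(x_k)=-q_k\Big(1-\frac{1+o(1)}{2\beta_k}\Big),\qquad\nabla f(x_k+d_k)^Td_k=-q_k\Big(1-\frac{1+o(1)}{\beta_k}\Big). \tag{20}$$

Since $c_1<1/2$ and $c_2>0$, we can fix $D_*>0$ such that $\alpha_k=1$ whenever $k$ is large and $D_k\le D_*$.

Summing (13) gives $\sum_{j<k}D_j=o(k)$. Fix a small $\epsilon\in(0,D_*]$. All but $o(k)$ of the indices $j<k$ have $D_j\le\epsilon$, $\alpha_j=1$ and deviation at most $\sqrt\epsilon$. Apply (17) to these indices and (16) to the others. This gives $\limsup V_k^{1/k}\le2C_0\sqrt\epsilon$. Since $\epsilon$ is arbitrary, the first claim follows from (15).

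By (15) and (16), the segment $[x_k,x_{k+1}]$ lies within distance $CV_k$ of $x^*$. Under Assumption 2, the deviation is thus at most $\tilde\omega(V_k)$ for large $k$, where $\tilde\omega(u)=C\omega(Cu)$. Lemma 6, applied from a late index, proves (18). □

The first theorem removes the condition on the initial matrix.

**Theorem 1.** *Let Assumption 1 hold, and run Algorithm 1 with Rule (W) and $\phi_k\in[\kappa,1-\kappa]$, where $0<\kappa\le1/2$. Let $G=\nabla^2f(x^*)$, and suppose that $(1-\eta_*)G\preceq\nabla^2f\preceq(1+\eta_*)G$ on $\mathcal L$, where $\eta_*=a\kappa/50$. Then, for every $H_0\succ0$ and all $k\ge0$,*

$$\|\bar g_k\|\le\exp\Big(1+\frac{55\,\psi_0}{a\kappa}-\frac{ak}{2}\Big)\|\bar g_0\|. \tag{21}$$

*Moreover, $\|x_k-x^*\|^{1/k}\to0$. Under Assumption 2, (18) holds.*

**Proof.** Every iteration is $\kappa$-regular, has deviation at most $\eta_*$, and is $a$-admissible by Lemma 5. Hence (15) and (16) give (21). The remaining claims follow from Lemma 7. □

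The constants $a$ and $\eta_*$ do not depend on $n$, $F$ or $H_0$. For $H_0=I/M$, one has $\psi_0\le n\ln(M/m)$. We now remove the condition on the initial point as well.

**Theorem 2.** *Let Assumption 1 hold, and run Algorithm 1 with Rule (S) from any $x_0$ and any $H_0\succ0$. Suppose that one of the following holds:*

*(i) $\phi_k\in[0,1]$ and $\nabla^2f$ is Lipschitz continuous on $\mathcal L$;*

*(ii) $\phi_k\in[\kappa,1-\kappa]$ for some $\kappa\in(0,1/2]$.*

*Then only finitely many steps are zero, and $\|x_k-x^*\|^{1/k}\to0$. In case (i), and in case (ii) under Assumption 2, the convergence is Q-superlinear and (18) holds.*

**Proof.** *Step 1: the path has finite length.* Since $f(x_k)$ is nonincreasing,

$$\|x_k-x^*\|+\|s_k\|\le C\|g_{k_i}\|\le C2^{-i}\qquad(k\ge k_i). \tag{22}$$

A Wolfe step decreases $f$ by at least $c_1(1-c_2)M^{-1}\|g_k\|^2\cos^2\angle(d_k,-g_k)$. Under (10), this cosine is at least $m/(2M)$, so the step reduces $f-f(x^*)$ by a fixed factor. A stage can therefore contain at most a fixed number $J$ of such steps.

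Thus each stage, finite or not, consists of a block of free iterations, followed by zero steps and at most $J$ nonzero steps. Its path length is at most $\Delta/i^2+C(J+1)2^{-i}$. Hence $\sum\|s_k\|<\infty$, and $x_k$ converges to some $\hat x\in\mathcal L$. Take $G=\nabla^2f(\hat x)$. The deviations then tend to zero.

*Step 2: the iterations are regular.* Let $A$ and $A'$ be symmetric with eigenvalues in $[m,M]$. By (7), $\operatorname{tr}(AH)\le2(n+\psi_A(H))$. Also $|\ln\det A'-\ln\det A|\le n\|A'-A\|/m$. Therefore

$$1+\psi_{A'}(H)\le\Big(1+\frac{3n}{m}\|A'-A\|\Big)\big(1+\psi_A(H)\big). \tag{23}$$

Put $A_k=\nabla^2f(x_k)$ and $\zeta_k=1+\psi_{A_k}(H_k)$. Lemma 3(iii) gives a bounded deterioration estimate of the kind used in [1,11,13]:

$$\zeta_{k+1}\le\big(1+C\|A_{k+1}-A_k\|\big)\zeta_k. \tag{24}$$

In case (i), Step 1 shows that $\zeta_k$ is bounded, so $H_k$ and $H_k^{-1}$ are bounded. In both cases, then, there is a $\kappa$ for which all iterations are $\kappa$-regular.

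*Step 3: every stage ends.* Suppose that some stage is infinite, so that $\|g_k\|$ is bounded away from zero. If all its iterations are free, Lemma 5 and (15), (16) give $g_k\to0$, a contradiction.

Otherwise all late steps are zero. Then $x_k=\hat x$, the deviation is zero, and (13) shows that $\psi_k$ is bounded and $D_k\to0$. In particular, $t_k\to0$, and Lemma 1 gives $\|g_k+\beta_kw_k\|=o(\|g_k\|)$. The two cosines in (10) therefore differ by $o(1)$, and the one on the right is at least $m/M$. So (10) holds for large $k$ and a nonzero step is taken, again a contradiction.

Hence there are infinitely many stages, and $\hat x=x^*$ by (22).

*Step 4: all late iterations are free.* Let $\epsilon_i\to0$ bound both the deviations in stage $i$ and $\|A_k-G\|$ for $k_i\le k\le k_{i+1}$. Put $z_i=1+\psi_{k_i}$, and let $i$ be large. Along the free block of stage $i$, (15) and (16) give

$$\|\bar g_{k_i+j}\|\le e^{1+\Lambda z_i-aj/2}\|\bar g_{k_i}\|.$$

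The stage ends as soon as the gradient norm is halved, so this block has at most $Cz_i$ iterations. By (13), it increases $\psi_k$ by at most $C\epsilon_i^2z_i$.

For the rest of the stage, pass from $G$ to $A_k$ by (23), apply (24), and pass back to $G$ at the end. Zero steps contribute the factor one in (24), so the total factor is at most $(1+C\epsilon_i)^{J+2}$. Consequently $z_{i+1}\le(1+C\epsilon_i)z_i$, and $\ln z_i=o(i)$.

By (22), the free block has path length at most $Cz_i2^{-i}$, which is less than $\Delta/i^2$ for large $i$. For such $i$, the free block is the whole stage.

All late iterations therefore use Rule (W), and Lemma 7 completes the proof. In case (i), Assumption 2 holds with $\omega(u)=u$. □

Finally, we return to the unit-step method of [13].

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $G=\nabla^2f(x^*)$, and let $\hat\psi\ge0$ be arbitrary. There is $\tau>0$ with the following property. If $\|x_0-x^*\|\le\tau$ and $\psi_G(H_0)\le\hat\psi$, then Algorithm 1 with Rule (U) and any $\phi_k\in[0,1]$ is well defined, $x_k\to x^*$, and (18) holds.*

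**Proof.** Put $K=e^{2+\hat\psi}$, $\kappa=1/(4K^3)$ and $D_*=1$. By (15), if $x_k\in\Omega$, then $[x_k,x_k+d_k]$ lies within distance $CV_k$ of $x^*$. When $V_k$ is small, this segment lies in $\Omega$ and the deviation is at most $\tilde\omega(V_k)$, where $\tilde\omega(u)=C\omega(Cu)$.

We have $V_0\le e^{\Lambda\hat\psi}\|\bar g_0\|$. Choose $\tau$ so small that $x_0\in\Omega$, that the preceding statement applies whenever $V_k\le V_0$, and that $\tilde\omega(V_0)\le\hat\eta$ and $40\Gamma(V_0)\le\kappa$.

Suppose that the iterations before $N$ satisfy the hypotheses of Lemma 6 with $l=0$. This is vacuous for $N=0$. By (19), $V_N\le V_0$ and $\psi_N\le\hat\psi+1$. The first bound shows that iteration $N$ stays in $\Omega$ and has deviation at most $\tilde\omega(V_N)$. The second gives $K^{-1}I\preceq\bar H_N\preceq KI$, so iteration $N$ is $\kappa$-regular. By induction the hypotheses hold for all iterations, and Lemma 6 applies. □

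**Remark 1.** The proofs of Theorems 1 and 3 use $w_k$ only through (12), which also holds for $w_k=(g_{k+1}-g_k)/\alpha_k$. Both theorems are therefore valid for the gradient-difference MCQN method of [10,11].

## 5. Sharpness of the Smoothness Condition

**Theorem 4.** *Let $F$ contain an off-diagonal pair, let $\phi_k\equiv\phi\in[0,1]$, and let $\omega$ be a modulus that violates (2). Fix the parameters of Rules (W) and (S). There is a function $f$ that satisfies Assumption 1 with $\Omega=R^n$, $x^*=0$ and $\nabla^2f(0)=I$, and has the following properties.*

*(i) $\|\nabla^2f(x)-\nabla^2f(y)\|\le C\omega(\|x-y\|)$ for all $x\ne y$.*

*(ii) There are initial points arbitrarily close to $0$ from which Algorithm 1, with $H_0=I$ and any of the three step rules, generates a sequence with $\limsup\|x_{k+1}\|/\|x_k\|>0$.*

**Proof.** It suffices to treat $n=2$ with the full pattern. In general, use the two coordinates of an off-diagonal pair of $F$, and add half the sum of the squares of the other coordinates, which start at zero. The updated matrices are then block diagonal with inverses in $\mathcal S_F$, so the completion does not change them.

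Put $b=c_2/4$. We construct numbers $\tau_k$ with $\tau_{k+1}\le\tau_k/2$, starting from a sufficiently small $\tau_0$, and write $\omega_k=\omega(\tau_k)$. The constants in $O(\cdot)$ do not depend on $k$ or $\tau_0$.

*Step 1: the matrices.* We choose pairs $(u_k,v_k)$ and let $B_k=H_k^{-1}$ evolve by (3) with $(d,w)=(u_k,v_k)$. The construction runs in cycles. At the start of a cycle,

$$B_k=\mathbf e\mathbf e^T+S\,\mathbf e'\mathbf e'^T,\qquad1\le S\le1+2b<3/2,$$

where $(\mathbf e,\mathbf e')$ is an ordering of the standard basis. Initially $S=1$.

If $S<1+b$, the cycle has two *ordinary* steps. Put $\tau_{k+1}=\omega_k\tau_k$, $\tau_{k+2}=\omega_{k+1}\tau_{k+1}$, $\theta=\omega_{k+1}$, and

$$u_k=\mathbf e+\theta\mathbf e',\qquad v_k=\mathbf e+4\theta\mathbf e',\qquad u_{k+1}=v_{k+1}=\mathbf e.$$

Both updates are smooth in $(\theta,S)$ and leave $B_k$ unchanged at $\theta=0$. Hence $B_{k+1}$ and $B_{k+2}$ equal $B_k+O(\theta)$. Since $B_{k+2}\mathbf e=\mathbf e$, the matrix $B_{k+2}$ has the same form as $B_k$, with a value $S'=S+O(\theta)\le1+2b$. Using $B_{k+1}u_k=v_k$, we find

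$$\beta_k=\frac{1+S\theta^2}{1+4\theta^2},\qquad\beta_{k+1}=(u_k-\theta\mathbf e')^TB_{k+1}(u_k-\theta\mathbf e')=1-(4-S)\theta^2+O(\theta^3).$$

By (4), each update multiplies $\det B$ by at least $1/\beta$. Therefore

$$S'\ge\frac{S}{\beta_k\beta_{k+1}}=S\big(1+2(4-S)\theta^2+O(\theta^3)\big)\ge S+\theta^2. \tag{25}$$

If $S\ge1+b$, the cycle has one *exceptional* step, with $u_k=v_k=\mathbf e'$ and $\tau_{k+1}=(S-1)\tau_k$. By (5), $B_{k+1}=I$. The next cycle starts with $S=1$ and with $\mathbf e$ and $\mathbf e'$ exchanged.

There are infinitely many exceptional steps. Otherwise, (25) and the monotonicity of $\omega_k$ would give $\sum\omega_k^2<\infty$. At every ordinary step,

$$\int_{\tau_{k+1}}^{\tau_k}h(\omega(u))\frac{du}{u}\le h(\omega_k)\ln\frac1{\omega_k}=\omega_k^2,$$

so (2) would hold.

*Step 2: the iterates.* Define

$$x_k=\sum_{j\ge k}\tau_ju_j,\qquad g_k=\tau_kB_ku_k.$$

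At an ordinary step, $x_k=\tau_ku_k+O(\omega_k\tau_k)$ and $B_ku_k=u_k+O(\omega_k)$. An exceptional step is followed by an ordinary one with $u_{k+1}=\mathbf e'+O(\omega_k)$. So at an exceptional step, $x_k=S\tau_k\mathbf e'+O(\omega_k\tau_k)$ and $g_k=S\tau_k\mathbf e'$. In all cases,

$$\tau_k/2\le\|x_k\|\le2\tau_k,\qquad g_k-x_k=O(\omega_k\tau_k),$$

and

$$\frac{\|x_{k+1}\|}{\|x_k\|}=\begin{cases}O(\omega_k)&\text{at an ordinary step},\\[2pt](S-1)/S+O(\omega_k)&\text{at an exceptional step}.\end{cases} \tag{26}$$

These ratios are at most $2/5$ when $\tau_0$ is small. Since $v_k-u_k=O(\omega_{k+1})$, there are symmetric matrices $R_{k+1}=O(\omega_{k+1})$ with $R_{k+1}u_k=v_k-u_k$. Put $R_0=0$.

*Step 3: the function.* We interpolate these data with disjointly supported corrections, a standard device also used in [6]. Let $\chi$ be smooth, equal to one near zero, and supported in the ball of radius $1/4$. Set $f(x)=\frac12\|x\|^2+\sum_kf_k(x)$, where

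$$f_k(x)=\chi\Big(\frac{x-x_k}{\|x_k\|}\Big)\Big[(g_k-x_k)^T(x-x_k)+\tfrac12(x-x_k)^TR_k(x-x_k)\Big].$$

The supports are disjoint and exclude zero, and $\|\nabla^jf_k\|\le C\omega_k\tau_k^{2-j}$ for $j=0,1,2,3$. Hence the series converges in $C^2$. We have $\nabla f(0)=0$, $\nabla^2f(0)=I$, and $\nabla^2f=I+O(\omega_0)$ everywhere, so Assumption 1 holds. By the two monotonicity properties of a modulus,

$$\|\nabla^2f_k(x)-\nabla^2f_k(y)\|\le C\omega(\tau_k)\min\{1,\|x-y\|/\tau_k\}\le C\omega(\|x-y\|).$$

At most two indices $k$ contribute for given $x$ and $y$, which proves (i).

*Step 4: the run.* By construction, $\nabla f(x_k)=g_k$ and $\nabla^2f(x_{k+1})u_k=v_k$. Inductively, Algorithm 1 with Rule (U) has $d_k=-\tau_ku_k$, $x_k+d_k=x_{k+1}$ and $w_k=-\tau_kv_k$. It therefore reproduces the sequences above.

Equation (20) holds with $O(\omega_0)$ in place of $o(1)$. Also $\beta_k=1+O(\omega_0)$ at ordinary steps, and $\beta_k=S\in[1,1+c_2/2]$ at exceptional steps. So every unit step satisfies the Wolfe conditions. By (26), every step at least halves the gradient norm, so every iteration starts a stage and is free. Thus the three rules give the same run.

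By (26), $\limsup\|x_{k+1}\|/\|x_k\|\ge b/(1+b)$. After each exceptional step the matrix is again $I$, so the next iterate can serve as a new initial point. These points tend to zero, which proves (ii). □

**Remark 2.** Assumption 1 of [13] requires only twice continuous differentiability and uniform convexity. Theorem 4 shows that [13, Theorem 2] is false under that assumption alone. The Lipschitz bound used in its proof is an additional hypothesis, and (2) is the weakest condition on a modulus that can replace it.

## 6. Conclusions

With Rule (S), the sparse update of Cao and An converges globally and Q-superlinearly on uniformly convex functions with a Lipschitz Hessian, for every positive definite initial matrix and every member of the Broyden convex family. When the Broyden parameter stays away from the endpoints, a continuous Hessian gives global R-superlinear convergence, and condition (2) gives Q-superlinear convergence. For non-diagonal patterns, (2) cannot be weakened, even locally.

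The global theorem depends on the safeguard: we do not claim it for Rule (W) alone from an arbitrary initial point. The necessity of (2) is proved for the automatic differentiation update, and we do not claim it for the gradient-difference update.

## References

1. Dennis, J.E.; Moré, J.J. A characterization of superlinear convergence and its application to quasi-Newton methods. *Math. Comput.* **1974**, *28*, 549–560.
2. Byrd, R.H.; Nocedal, J.; Yuan, Y.X. Global convergence of a class of quasi-Newton methods on convex problems. *SIAM J. Numer. Anal.* **1987**, *24*, 1171–1190.
3. Byrd, R.H.; Nocedal, J. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.* **1989**, *26*, 727–739.
4. Rodomanov, A.; Nesterov, Y. New results on superlinear convergence of classical quasi-Newton methods. *J. Optim. Theory Appl.* **2021**, *188*, 744–769.
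5. Jin, Q.; Mokhtari, A. Non-asymptotic superlinear convergence of standard quasi-Newton methods. *arXiv* **2020**, arXiv:2003.13607.
6. Liu, B.; Wang, Z.; Wen, Z.; Yuan, Y.; Zhang, L. On the nonconvergence of the DFP method. *arXiv* **2026**, arXiv:2608.21708.
7. An, N.T. Secant acceleration of DC iterations. *arXiv* **2026**, arXiv:2612.00895.
8. Toint, P.L. On sparse and symmetric matrix updating subject to a linear equation. *Math. Comput.* **1977**, *31*, 954–961.
9. Fletcher, R. An optimal positive definite update for sparse Hessian matrices. *SIAM J. Optim.* **1995**, *5*, 192–218.
10. Yamashita, N. Sparse quasi-Newton updates with positive definite matrix completion. *Math. Program.* **2008**, *115*, 1–30.
11. Dai, Y.H.; Yamashita, N. Analysis of sparse quasi-Newton updates with positive definite matrix completion. *J. Oper. Res. Soc. China* **2014**, *2*, 39–56.
12. Dai, Y.H.; Yamashita, N. Convergence analysis of sparse quasi-Newton updates with positive definite matrix completion for two-dimensional functions. *Numer. Algebra Control Optim.* **2011**, *1*, 61–69.
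13. Cao, H.; An, X. A sparse quasi-Newton method based on automatic differentiation for solving unconstrained optimization problems. *Symmetry* **2021**, *13*, 2093.
14. Grone, R.; Johnson, C.R.; Sá, E.M.; Wolkowicz, H. Positive definite completions of partial Hermitian matrices. *Linear Algebra Appl.* **1984**, *58*, 109–124.
15. Chamberlain, R.M.; Powell, M.J.D.; Lemaréchal, C.; Pedersen, H.C. The watchdog technique for forcing convergence in algorithms for constrained optimization. *Math. Program. Stud.* **1982**, *16*, 1–17.
16. Dembo, R.S.; Steihaug, T. Truncated-Newton algorithms for large-scale unconstrained optimization. *Math. Program.* **1983**, *26*, 190–212.
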